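# Optimal reconstruction of networks with direct and indirect genetic effects, without genetic faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Causal relations among traits and direct genetic effects on them can be described by one directed graph, with a single node for the genotype. Kruijer et al. (2020) proved that their pcgen algorithm finds the skeleton of this graph, given error-free independence tests and two faithfulness conditions, one for the traits and one for the genetic node. They conjectured that the second condition is automatic when the direct genetic effects are not collinear, and left orientations and finite samples open.

We show that (1) the conjecture is false, and oracle pcgen can miss every direct genetic effect; (2) a different use of the same independence information needs no genetic faithfulness when the direct effects have a nonsingular covariance matrix, and it finds the skeleton and all identifiable orientations; (3) for $p$ traits with bounded degree and well-conditioned covariances, its sample version succeeds once $N\gtrsim\tau^{-2}\log p$, where $\tau$ is the smallest relevant partial correlation between traits and $N$ is an explicit function of an arbitrary relatedness matrix; (4) no method has a better rate when the eigenvalues of that matrix are at most $\tau^{-2}$.

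## 1 Introduction

Path analysis goes back to Wright [1]. Gianola and Sorensen [2] added random genetic effects, and Valente et al. [3] searched for the network among traits after adjusting for these effects. Kruijer et al. [4] made the genetic effects a node $G$ of the graph and adapted the PC-algorithm [5] accordingly. Their main consistency result [4, Theorem 2] says that the oracle version of the resulting algorithm, pcgen, returns the right skeleton under faithfulness.

That theorem does not cover orientations. It also says nothing about finite samples, where the theory for the PC-algorithm [6] does not apply, because individuals are related and $G$ is not observed. Finally, it assumes faithfulness for statements about $G$, which [4] derives from simpler assumptions only for the empty conditioning set.

The closest other work concerns interventions with unknown targets, where an environment plays the role of $G$ [7]. The idea of preferring the graph with the fewest affected variables, which we use below, comes from that literature [8], [9], [10]. The guarantees in [9] and [10] assume faithfulness for the environment node, and [9] shows that for general changes of mechanism such an assumption cannot simply be dropped. The finite-sample bound of [11] assumes it too. The identifiability theorem of [12] requires independent noise terms whose variances change by different factors. For mean shifts, a single target is identifiable [13]. Guo et al. [14] recently showed that several targets need not be, and recovered them as a smallest set under a no-cancellation condition. Mixed models with random path coefficients, which are a different model, are studied asymptotically in [15].

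Here we close all three gaps, for any number of correlated direct genetic effects. The reason that genetic faithfulness can be dropped is that a certain projection onto the null space of the genetic covariance is triangular in the causal order. A cancellation can mislead one test, but it cannot make this projection triangular in an order that reverses an identifiable edge. For finite samples we show that each error in a candidate graph changes the projection by at least a multiple of $\tau$, while affecting only a bounded block of an associated sparse matrix. This leads to a sample size that is logarithmic in $p$ and has the optimal dependence on $\tau$.

**Overview of the paper.** Section 2 gives the model and the algorithm, Section 3 the theorems, and Section 4 their meaning for common designs. Proofs are in Appendices A–C. Numbers of statements in [4] refer to the manuscript dated January 4, 2019.

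## 2 Materials and methods

### 2.1 Genetic structural equation models

As in [4], the $n\times p$ matrix of phenotypes follows a genetic structural equation model (GSEM)

$$\mathbf Y=\mathbf XB+\mathbf Y\Lambda+\mathbf G+\mathbf E. \tag{1}$$

The design $\mathbf X$ is known and $B$ is unrestricted. The nonzero entries $\Lambda_{jk}$ are the edges $j\to k$ of a directed acyclic graph (DAG) $\mathcal G_Y$ on the traits. The matrices $\mathbf G$ and $\mathbf E$ are independent, with

$$\mathrm{vec}(\mathbf G)\sim\mathcal N(0,\Sigma_G\otimes K),\qquad \mathrm{vec}(\mathbf E)\sim\mathcal N(0,\Sigma_E\otimes I_n).$$

Here $\Sigma_E$ is diagonal and positive definite, and $K\neq0$ is a known positive semidefinite relatedness matrix. With $\Gamma=(I-\Lambda)^{-1}$, the total genetic and residual covariances are

$$V_G=\Gamma^t\Sigma_G\Gamma,\qquad V_E=\Gamma^t\Sigma_E\Gamma .$$

Let $D=\{j:\Sigma_G[j,j]>0\}$. The graph $\mathcal G$ consists of $\mathcal G_Y$ and the edges $G\to Y_j$, $j\in D$. Our target is the class $[\mathcal G]$ of DAGs that have no edge into $G$ and have the same skeleton and v-structures as $\mathcal G$.

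Call an edge of $\mathcal G_Y$ *crossing* if exactly one of its ends is in $D$. The v-structures involving $G$ are $G\to Y_j\leftarrow Y_k$ with $j\in D$ and $k\notin D$. Hence $[\mathcal G]$ is specified by three things: the Markov equivalence class of $\mathcal G_Y$, the set $D$, and the directions of the crossing edges.

We write $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Conditional independence and faithfulness

Consider the following conditions.

- **(F1)** *Trait faithfulness:* $\mathbf Y_j\perp\!\!\!\perp\mathbf Y_k\mid(\mathbf Y_S,\mathbf G)$ implies the corresponding d-separation in $\mathcal G$.
- **(F2)** *Genetic faithfulness:* $\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S$ implies the corresponding d-separation in $\mathcal G$.
- **(R)** *No collinearity:* $\Sigma_G[D,D]$ is nonsingular.

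Theorem 2 of [4] assumes (F1) and (F2). Condition (R) is Assumption 5 of [4], in the full-rank form used in its Theorem 6 and in the proof of its Theorem 4.

Let $\rho_{jk|S}$ denote partial correlations computed from $V_E$. Given $\mathbf G$, the rows of $\mathbf Y$ are independent with covariance $V_E$. The independence in (F1) therefore means $\rho_{jk|S}=0$, and (F1) is ordinary faithfulness of $\mathcal N(0,V_E)$ to $\mathcal G_Y$.

For $j\notin S$, define the *residual vector* $a_{j|S}\in\mathbb R^p$ to be $1$ at $j$, $-V_E[S,S]^{-1}V_E[S,j]$ on $S$, and $0$ elsewhere. In Appendix A.1 we check that

$$\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S\iff V_G\,a_{j|S}=0. \tag{2}$$

### 2.3 Genetic relatedness and the effective sample size

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$, chosen such that $O^tKO=\mathrm{diag}(\kappa_i)$. The rows of $O^t\mathbf Y$, written as column vectors, are independent:

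$$z_i\sim\mathcal N(0,V_E+\kappa_iV_G).$$

If all $\kappa_i$ are equal, $V_E$ and $V_G$ are confounded. We exclude this case from all statements about samples. For $0<\tau\le1$, put

$$N_E=\min_c\sum_i\frac{(1-c\kappa_i)^2}{(1+\kappa_i)^2},\qquad N_G=\min_c\sum_i\frac{(\kappa_i-c)^2}{(1+\kappa_i)(1+\tau^2\kappa_i)},\qquad N=\min(N_E,N_G). \tag{3}$$

We call $N$ the *effective sample size*. Both minima are positive, and so are their minimizers $c_E$ and $c_G$. We use the estimators $\hat V_E=\sum_if_iz_iz_i^t$ and $\hat V_G=\sum_ig_iz_iz_i^t$, with

$$f_i=\frac{1-c_E\kappa_i}{(1+\kappa_i)^2N_E},\qquad g_i=\frac{\kappa_i-c_G}{(1+\kappa_i)(1+\tau^2\kappa_i)N_G}. \tag{4}$$

The normal equations for (3) give $\sum f_i\kappa_i=\sum g_i=0$, and hence $\sum f_i=\sum g_i\kappa_i=1$. So both estimators are unbiased. They are quadratic estimators of the kind studied by Rao [16].

### 2.4 The algorithm

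The tuning parameters are a degree bound $d$ and thresholds $t,\eta\ge0$. The quantities $\hat\rho$ and $\hat a$ are computed from $\hat V_E$.

1. **Trait stage.** Run the PC-algorithm on the traits, with conditioning sets of size at most $d$, accepting independence when $|\hat\rho_{jk|S}|\le t$. Let $\hat{\mathcal C}$ be the set of DAGs with the skeleton and v-structures found.
2. **Genetic stage.** For $\mathcal H\in\hat{\mathcal C}$, let
$$\hat D(\mathcal H)=\{j:\ |\hat V_G\,\hat a_{j|\mathrm{pa}_{\mathcal H}(j)}|_\infty>\eta\}.$$
Choose any $\mathcal H$ that minimizes $|\hat D(\mathcal H)|$. Return it together with the edges $G\to Y_j$, $j\in\hat D(\mathcal H)$.

The algorithm reports failure if a required quantity is undefined, if $\hat{\mathcal C}$ is empty, or if the skeleton has degree above $d$. The *oracle version* uses $V_E$ and $V_G$, with $t=\eta=0$ and any $d$ that bounds the degree of $\mathcal G_Y$. By (2), it needs only the two types of independence statement that pcgen uses.

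For fixed $d$ the running time is polynomial. The trait stage makes $O(p^{d+2})$ tests. The members of $\hat{\mathcal C}$ arise by separately orienting chordal components, without cycles or v-structures [17]. These components have degree and treewidth at most $d$. The objective is a sum over nodes of functions of their parent sets, and v-structures can be excluded by penalizing parent sets. Given these local scores, optimization over DAGs inside a graph of bounded degree and treewidth takes linear time [18].

## 3 Results

### 3.1 Faithfulness

It is conjectured in [4, Section 3.4.2] that (F1) and non-collinearity imply (F2). Three traits suffice to refute this.

**Theorem 1.** *For any $K\neq0$, the GSEM*

$$\mathbf Y_1=\mathbf E_1,\qquad \mathbf Y_2=2\mathbf Y_1+\mathbf G_2+\mathbf E_2,\qquad \mathbf Y_3=-\mathbf Y_1+\mathbf Y_2+\mathbf E_3,$$

*with $\Sigma_E=I$ and $\Sigma_G=\mathrm{diag}(0,1,0)$, satisfies (F1) and (R), but $\mathbf Y_2\perp\!\!\!\perp\mathbf G\mid\mathbf Y_3$. The oracle version of pcgen returns a skeleton in which $G$ is isolated.*

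### 3.2 Consistency of the oracle version

Although (F2) cannot be derived, it can be avoided.

**Theorem 2.** *Suppose that a GSEM satisfies (F1), and at least one of (R) and (F2). Then the oracle algorithm returns a member of $[\mathcal G]$. Conversely, each member of $[\mathcal G]$ is the graph of a GSEM with the same distribution of $\mathbf Y$.*

Compared with [4, Theorem 2], the hypothesis is strictly weaker, by Theorem 1, and the conclusion includes every orientation that the distribution determines.

One cannot drop both (R) and (F2). For example, $G\to Y_1\to Y_2$ gives the same distribution as a model with $Y_2\to Y_1$ and perfectly correlated direct effects on both traits.

### 3.3 Consistency of the sample version

For $d\ge1$, $M\ge1$ and $0<\tau\le1$, let $\Theta(p,d,M,\tau)$ be the class of GSEMs with $p$ traits that satisfy the following conditions.

- **(C1)** Each trait has at most $d$ neighbours in $\mathcal G_Y$, and the eigenvalues of $V_E$ lie in $[1/M,M]$.
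- **(C2)** The diagonal entries of $V_G$ are at most $M$, and $\Sigma_G[D,D]\succeq I/M$.
- **(C3)** For $|S|\le d$ and $j,k\notin S$, we have $|\rho_{jk|S}|\ge\tau$ in each of these cases:
  - $j$ and $k$ are adjacent;
  - there is an unshielded triple $j-l-k$ in $\mathcal G_Y$ with $l$ a collider and $l\in S$;
  - there is such a triple with $l$ a non-collider and $l\notin S$.

Condition (C3) is restricted strong faithfulness [19], [20], imposed on the trait network only. There is no bound on $|D|$, and $\Sigma_G[D,D]$ may be dense. Condition (F2) may fail, as it does in Theorem 1.

**Theorem 3.** *Let $s=d+1$, $t=\tau/2$, $\eta=\tau/(40M^9s^3)$ and $C=320000\,M^{26}s^{10}$. For every $K$ and $\mathbf X$ as in Section 2.3, and every model in $\Theta(p,d,M,\tau)$, the algorithm returns a member of $[\mathcal G]$ with probability at least*

$$1-6p^2\exp(-\tau^2N/C).$$

In particular, the error probability is at most $\alpha$ as soon as

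$$\tau^2N\ge C\log(6p^2/\alpha). \tag{5}$$

Replicates are not required, and $p$ may be much larger than $n$.

For fixed $p$, consistency does not require knowing $M$ and $\tau$. Every model satisfying (F1) and (R) lies in $\Theta(p,p,M,\tau)$ for all large $M$ and small $\tau$, and $N$ is nonincreasing in $\tau$. If $N$ evaluated at $\tau=1$ tends to infinity, it therefore suffices to let $M\to\infty$ and $\tau\to0$ slowly enough.

### 3.4 Optimality

Let $L=\sum_i\log\max(1,\tau^2\kappa_i)$. This is zero whenever $\|K\|\le\tau^{-2}$.

**Theorem 4.** *Let $p\ge2$, $d\ge1$, $M\ge4$ and $\tau\le1/20$. For every $K$ and $\mathbf X$ as in Section 2.3, and every estimator $\hat{\mathcal G}$,*

$$\inf_{\Theta(p,d,M,\tau)}\Pr(\hat{\mathcal G}\in[\mathcal G])\le\exp\Big(-\frac p{12}\,e^{-16\tau^2N-L}\Big).$$

*Consequently, an error probability of at most $\alpha\le1/2$ throughout the class requires*

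$$16\,\tau^2N+L\ge\log\frac{p}{24\alpha}. \tag{6}$$

Fix $d$ and $M$, and suppose that $p/\alpha\ge48$ and $L\le\frac12\log(p/(24\alpha))$. Then (5) and (6) agree up to constants, and the threshold for reconstruction is

$$N\asymp\tau^{-2}\log(p/\alpha).$$

This holds for each such relatedness matrix separately, and the constants do not depend on it.

## 4 Discussion

### 4.1 Replicates and marker-based relatedness

Consider $m\ge2$ independent genotypes with $r\ge2$ replicates each, so that $n=mr$, with an intercept as the only covariate. Then $m-1$ of the $\kappa_i$ equal $r$ and the others are zero. From (3),

$$N_E=n-m,\qquad N_G=\frac{r^2w\,(n-m)}{w+n-m},\qquad\text{where } w=\frac{m-1}{(1+r)(1+\tau^2r)}.$$

Hence $N\asymp\min(n,m/\tau^2)$. It suffices to have of order $\tau^{-2}\log p$ plants, from of order $\log p$ genotypes. For $2\le r\le\tau^{-2}$, the division of plants over genotypes affects the threshold only by a constant factor.

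For a marker-based matrix with bounded eigenvalues, $N\asymp\sum_i(\kappa_i-\bar\kappa)^2$, where $\bar\kappa$ is the mean of the $\kappa_i$. The spread of the eigenvalues is known to govern the precision of heritability estimates [21]. Theorems 3 and 4 show that it also governs reconstruction of the whole network. In terms of $N$, the rate has the form known for Gaussian polytrees with independent observations [22].

### 4.2 Open questions and extensions

The constant $C$ is polynomial in $d$ and $M$ but very large, and we do not claim optimality in these two parameters. The thresholds were chosen for the proof, and practical use would need a calibration from data. When $L$ dominates (6), as with very few genotypes and very many replicates, our bounds need not match. Like [4, Theorem 2], our results assume linearity, Gaussian effects and no latent confounding of the residuals.

## A Faithfulness, projections and proofs of Theorems 1 and 2

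### A.1 Proof of (2) and of Theorem 1

Write $a=a_{j|S}$. Then

$$\mathbf Ya=\mathbf XB\Gamma a+\mathbf G\Gamma a+\mathbf E\Gamma a.$$

The last term is independent of $(\mathbf G,\mathbf Y_S)$, because $(V_Ea)_S=0$. Given $(\mathbf G,\mathbf Y_S)$, the trait $\mathbf Y_j$ is thus Gaussian with a fixed covariance, and its mean is $\mathbf G\Gamma a$ plus an affine function of $\mathbf Y_S$. So the independence in (2) holds exactly when $\mathbf G\Gamma a$ is almost surely a function of $\mathbf Y_S$.

Given $\mathbf G$, the density of $\mathbf Y_S$ is positive everywhere. Their joint law therefore has the same null sets as the product of the marginals, and such a function must be constant. Since $\mathbf G\Gamma a$ has covariance $(a^tV_Ga)K$ and $V_G\succeq0$, this proves (2).

In the model of Theorem 1,

$$V_E=\begin{pmatrix}1&2&1\\2&5&3\\1&3&3\end{pmatrix},\qquad V_E^{-1}=\begin{pmatrix}6&-3&1\\-3&2&-1\\1&-1&1\end{pmatrix},\qquad V_G=vv^t,\quad v=(0,1,1)^t.$$

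The first two matrices have no zero entries, so no partial correlation vanishes and (F1) holds. Condition (R) holds because $D=\{2\}$. The vectors

$$a_{1|\emptyset}=(1,0,0)^t,\qquad a_{2|\{3\}}=(0,1,-1)^t,\qquad a_{3|\{1,2\}}=(1,-1,1)^t$$

are all orthogonal to $v$. Oracle pcgen keeps every edge between traits, so all three conditioning sets are available to it. By (2), it deletes all three edges at $G$. ∎

### A.2 The trait stage

The following argument is standard [5], [19].

**Lemma 1.** *Assume (C1) and (C3). Suppose that, for $|S|\le d$, independence is accepted whenever $\rho_{jk|S}=0$ and rejected whenever $|\rho_{jk|S}|\ge\tau$. Then $\hat{\mathcal C}$ is the Markov equivalence class of $\mathcal G_Y$.*

*Proof.* By (C3), no true edge is deleted. Two nonadjacent traits are d-separated by the parents of one of them. This set has size at most $d$ and stays among the current neighbours of that trait, so every false edge is deleted. A recorded separating set has $|\rho_{jk|S}|<\tau$. By (C3), it contains the middle node of an unshielded triple exactly when that node is a non-collider. ∎

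### A.3 The projection associated with a candidate graph

We use two published facts.

- **(G1)** [17] Represent a Markov equivalence class by leaving undirected exactly those edges whose direction varies within the class. The resulting graph has no partially directed cycle, that is, no cycle with at least one directed edge in which all directed edges point the same way.
- **(G2)** [23] A DAG can be transformed into any Markov equivalent DAG by reversing, once each, the edges on which they differ. The order can be chosen so that all intermediate graphs are equivalent DAGs and each edge $j\to k$ is *covered* when it is reversed, meaning $\mathrm{pa}(k)=\mathrm{pa}(j)\cup\{j\}$.

In this section we assume (C1) and (C3). Let $s=d+1$, and let $C_j$ consist of $j$ and its neighbours in $\mathcal G_Y$, so that $|C_j|\le s$. For any residual vector $a=a_{j|S}$, the variance $\sigma^2=a^tV_Ea$ lies between $\|a\|^2/M$ and $V_E[j,j]$. Hence

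$$1/M\le\sigma^2\le M,\qquad\|a\|\le M. \tag{7}$$

A *candidate* is a pair $(\mathcal H,D')$, where $\mathcal H$ is Markov equivalent to $\mathcal G_Y$ and $D'$ is any set of traits. Let $a'_j=a_{j|\mathrm{pa}_{\mathcal H}(j)}$, with variance $\sigma_j'^2$, and let $A'$ have columns $a_j'$. Let $J'$ be diagonal with entries $1\{j\notin D'\}$. Define

$$\Omega'=\sum_{j\notin D'}\frac{a'_j(a_j')^t}{\sigma_j'^2},\qquad P'=\Omega'V_E .$$

Unprimed symbols refer to the true pair $(\mathcal G_Y,D)$. In particular $A=I-\Lambda$, and $V_Ga_j=\Gamma^t\Sigma_Ge_j=0$ for $j\notin D$, where $e_j$ is the $j$th unit vector.

Since $\mathcal N(0,V_E)$ is Markov to $\mathcal H$, we have $(A')^tV_EA'=\mathrm{diag}(\sigma_j'^2)$. It follows that

$$P'=A'J'(A')^{-1}, \tag{8}$$

and that $P'$ is the $V_E$-orthogonal projection onto $\mathrm{span}\{a'_j:j\notin D'\}$. In any topological order of $\mathcal H$, the matrix $A'$ is upper triangular with unit diagonal. Therefore

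$$P'\text{ is upper triangular in that order, and }P'_{jj}=1\{j\notin D'\}. \tag{9}$$

Call $j$ a *defect* of the candidate if $j\in D\,\triangle\,D'$, or if some crossing edge $j\to k$ of $\mathcal G_Y$ is reversed in $\mathcal H$. Let $F$ be the set of defects. The candidate defines a member of $[\mathcal G]$ exactly when $F=\emptyset$. The next two lemmas show that a defect has a local effect on $\Omega'$ and a visible effect on $P'$.

**Lemma 2.** *The matrix $\Omega'-\Omega$ vanishes outside $\bigcup_{j\in F}C_j\times C_j$.*

*Proof.* Pass from $(\mathcal G_Y,D)$ to $(\mathcal H,D)$ by the reversals in (G2). Consider the reversal of a covered edge $j\to k$, and put $S=\mathrm{pa}(j)$. Only the residual vectors of $j$ and $k$ change. Both before and after the reversal, they form a $V_E$-orthogonal basis of the same plane, namely the $V_E$-orthogonal complement of $\mathbb R^S$ in $\mathbb R^{S\cup\{j,k\}}$. The sum of their two terms $aa^t/\sigma^2$ is therefore unchanged.

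If the edge is not crossing, the two terms are both present or both absent, so the matrix does not change. If it is crossing, then $j\in F$, because each edge is reversed only once. The change is then confined to rows and columns in $S\cup\{j,k\}\subseteq C_j$.

Finally, replacing $D$ by $D'$ adds or removes terms supported on $C_j\times C_j$, with $j\in D\,\triangle\,D'$. ∎

**Lemma 3.** *For every $j\in F$, $\ \|(P'-P)[C_j,C_j]\|_F\ge\tau/(2M)$.*

*Proof.* If $j\in D\,\triangle\,D'$, then $|P'_{jj}-P_{jj}|=1$ by (9). Otherwise, let $j\to k$ be a crossing edge that is reversed in $\mathcal H$. In $\mathcal G_Y$, let $U$ be the set of nodes on directed paths from $j$ to $k$, including both ends. Let $T$ be the set of parents of nodes of $U$ that lie outside $U$.

*Step 1: $U\cup T\subseteq C_j$.* The direction of $j-k$ varies within the equivalence class. By (G1), so does the direction of every edge on a directed path $j=l_0\to l_1\to\dots\to l_q=k$. None of these edges belongs to a v-structure.

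Suppose that $j\to l_{i+1}$, with $i\ge1$. Since $j\to l_{i+1}\leftarrow l_i$ is not a v-structure, $j$ and $l_i$ are adjacent, and acyclicity gives $j\to l_i$. Working backwards from $k$, we obtain $j\to l$ for all $l\in U\setminus\{j\}$. Each such edge lies on a directed path from $j$ to $k$, so it too belongs to no v-structure. Every other parent of $l$ is thus adjacent to $j$, as are the parents of $j$ itself.

*Step 2: restriction to $U$.* Every directed path between nodes of $U$ stays in $U$. Write $A_U=A[U,U]$. Expanding $A^{-1}$ in (8) as a sum over directed paths gives

$$P_U:=P[U,U]=A_U\,J[U,U]\,A_U^{-1}.$$

No node of $T$ descends from a node of $U$. Under $\mathcal N(0,V_E)$, the coordinates in $T$ are therefore independent of the structural errors of $U$. The conditional covariance of the coordinates in $U$ given those in $T$ is then

$$\Sigma=(A_U^{-1})^t\,\Sigma_E[U,U]\,A_U^{-1}.$$

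As a Schur complement in a principal submatrix of $V_E$, it has eigenvalues in $[1/M,M]$. The matrix $\Sigma P_U$ is symmetric, so $P_U$ is self-adjoint for the inner product $\langle x,y\rangle=x^t\Sigma y$ on $\mathbb R^U$. Denote the corresponding norm by $\|\cdot\|_\Sigma$.

*Step 3: a block on which $P'$ vanishes but $P$ does not.* Fix a topological order of $\mathcal H$, and let $Z$ be the set of nodes of $U$ that precede $j$ in it. Then $k\in Z$ and $j\notin Z$. By (9), $P'$ vanishes on the block $(U\setminus Z)\times Z$. Let $Q$ be $P_U$ with all entries outside this block set to zero. By Step 1, it suffices to prove that $\|Q\|\ge\tau/(2M)$.

Put $S=Z\setminus\{k\}$. In a topological order of $\mathcal G_Y$, the first node of $U$ is $j$ and the last is $k$. By (9), column $j$ of $P_U$ is $J_{jj}e_j$ and row $k$ is $J_{kk}e_k^t$. Hence, for any $z$ supported on $Z\cup\{j\}$,

$$P_Uz\equiv J_{jj}z_je_j+J_{kk}z_ke_k+Qz\pmod{\mathbb R^S}.$$

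Let $x$ and $y$ be the components of $e_j$ and $e_k$ orthogonal to $\mathbb R^S$, for the inner product of Step 2. Then $P_Ux\equiv J_{jj}x+Qx$ and $P_Uy\equiv J_{kk}y+Qy$ modulo $\mathbb R^S$. The identity $\langle P_Ux,y\rangle=\langle x,P_Uy\rangle$ becomes

$$(J_{jj}-J_{kk})\langle x,y\rangle=\langle x,Qy\rangle-\langle Qx,y\rangle .$$

The edge is crossing, so $|J_{jj}-J_{kk}|=1$. Also $\|Qz\|_\Sigma\le M\|Q\|\,\|z\|_\Sigma$ for all $z$. Therefore

$$|\rho_{jk|S\cup T}|=\frac{|\langle x,y\rangle|}{\|x\|_\Sigma\|y\|_\Sigma}\le2M\|Q\|.$$

By Step 1, $|S\cup T|\le d$, so the left side is at least $\tau$ by (C3). ∎

### A.4 Proof of Theorem 2

Under (F1), conditions (C1) and (C3) hold for some $M$ and $\tau$. By Lemma 1, the trait stage is correct. Let $(\mathcal H,D')$ be the output. Since $\hat D(\mathcal G_Y)\subseteq D$, we have $|D'|\le|D|$.

Suppose that (R) holds. Then $\ker V_G=\mathrm{span}\{a_j:j\notin D\}$, which has dimension $p-|D|$. The vectors $a'_j$, $j\notin D'$, are linearly independent and lie in this space. There are at least $p-|D|$ of them, so they span it. Thus $P'=P$, and Lemma 3 gives $F=\emptyset$.

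Suppose instead that (F2) holds. By (2), for each $k\notin D'$ the set $\mathrm{pa}_{\mathcal H}(k)$ d-separates $Y_k$ from $G$ in $\mathcal G$. This gives $D\subseteq D'$, and hence $D'=D$. Take a crossing edge between $j\in D$ and $k\notin D$. The set $\mathrm{pa}_{\mathcal H}(k)$ must block the path $G\to Y_j-Y_k$. It therefore contains $j$ if $j\to k$ in $\mathcal G_Y$, and excludes $j$ if $k\to j$. Again $F=\emptyset$.

For the converse, let $(\mathcal H,D)$ have no defects. The parameters

$$\Lambda'=I-A',\qquad\Sigma_E'=(A')^tV_EA',\qquad\Sigma_G'=(A')^tV_GA',\qquad B'=B\Gamma A'$$

define a GSEM with the same distribution of $\mathbf Y$. By (F1), every edge of $\mathcal H$ has a nonzero coefficient. The traits with a direct genetic effect in this model form the oracle set $\hat D(\mathcal H)$.

Lemma 2 gives $P'=P$, so $a'_j\in\ker V_G$ for $j\notin D$, and $\hat D(\mathcal H)\subseteq D$. By the first part, the minimum of $|\hat D|$ is $|D|$. Hence $\hat D(\mathcal H)=D$. ∎

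## B Stability and proof of Theorem 3

### B.1 Approximate null vectors suffice

**Lemma 4.** *Assume (C1)–(C3), and let $\eta=\tau/(40M^9s^3)$. Let $W$ be symmetric with $|W-V_G|_\infty\le1/(4M^5s^2)$. Suppose that a candidate satisfies $|D'|\le|D|$, and that*

$$|Wa_j|_\infty\le2\eta\quad(j\notin D),\qquad|Wa_j'|_\infty\le2\eta\quad(j\notin D').$$

*Then $F=\emptyset$.*

*Proof.* We bound $\mathrm{tr}(\Delta W\Delta)$ from both sides, where $\Delta=\Omega'-\Omega$. The lower bound is in the spirit of the $\sin\theta$ theorem [24].

The matrices $\Pi=V_E^{1/2}\Omega V_E^{1/2}$ and $\Pi'=V_E^{1/2}\Omega'V_E^{1/2}$ are orthogonal projections, and $\mathrm{tr}\,\Pi'=p-|D'|\ge\mathrm{tr}\,\Pi$. Hence

$$\|(I-\Pi)(\Pi'-\Pi)\|_F^2=\mathrm{tr}\,\Pi'-\mathrm{tr}(\Pi\Pi')\ge\tfrac12\|\Pi'-\Pi\|_F^2\ge\frac{\|\Delta\|_F^2}{2M^2}.$$

By (C2) and (7), $\Sigma_G\succeq M^{-2}(I-J)\Sigma_E$. Since $V_E\Omega V_E=\Gamma^tJ\Sigma_E\Gamma$, this yields

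$$V_G\succeq M^{-2}\,V_E^{1/2}(I-\Pi)V_E^{1/2}.$$

Using $V_E^{1/2}\Delta=(\Pi'-\Pi)V_E^{-1/2}$, we obtain

$$\mathrm{tr}(\Delta V_G\Delta)\ge M^{-2}\|(I-\Pi)(\Pi'-\Pi)V_E^{-1/2}\|_F^2\ge\frac{\|\Delta\|_F^2}{2M^5}.$$

By Lemma 2, column $l$ of $\Delta$ is supported in $\bigcup_{j\in C_l}C_j$, which has at most $s^2$ elements. For such a column $x$ we have $|x^t(W-V_G)x|\le s^2|W-V_G|_\infty\|x\|^2$. Summing over columns gives

$$\mathrm{tr}(\Delta W\Delta)\ge\frac{\|\Delta\|_F^2}{4M^5}. \tag{10}$$

For the upper bound, entry $(k,l)$ of $W\Omega$ is $\sum_{j\notin D}(Wa_j)_k(a_j)_l/\sigma_j^2$. Only indices $j\in C_l$ contribute, and by (7) each term is at most $2\eta M^2$ in absolute value. The same holds for $W\Omega'$, so $|W\Delta|_\infty\le4sM^2\eta$. By Lemma 2, $\Delta$ has at most $s^2|F|$ nonzero entries. The Cauchy–Schwarz inequality gives

$$\mathrm{tr}(\Delta W\Delta)\le4s^2M^2\eta\,|F|^{1/2}\|\Delta\|_F. \tag{11}$$

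Combining (10) and (11),

$$\|P'-P\|_F\le M\|\Delta\|_F\le16M^8s^2\eta\,|F|^{1/2}=\frac{2\tau}{5Ms}|F|^{1/2}.$$

On the other hand, each matrix position belongs to at most $s$ of the blocks $C_j\times C_j$. Lemma 3 therefore gives

$$\|P'-P\|_F\ge\frac{\tau}{2M\sqrt s}|F|^{1/2}.$$

These two bounds are compatible only if $F=\emptyset$. ∎

### B.2 Concentration of the variance components

The next lemma is a standard Bernstein-type bound.

**Lemma 5.** *Let $(\xi_i,\zeta_i)$ be independent centred Gaussian pairs, with all variances at most $M$. Suppose that*

$$\sum_iw_i^2\le\frac1N,\qquad\max_i|w_i|\le\frac1{\tau N}. \tag{12}$$

*Then, for $0<\varepsilon\le M$,*

$$\Pr\Big(\Big|\sum_iw_i(\xi_i\zeta_i-\mathbb E\,\xi_i\zeta_i)\Big|>\varepsilon\tau\Big)\le2\exp\Big(-\frac{\varepsilon^2\tau^2N}{8M^2}\Big).$$

*Proof.* Each product is distributed as $\mu_1\chi_1^2+\mu_2\chi_2^2$, with independent standard normal $\chi_1,\chi_2$ and $|\mu_1|+|\mu_2|\le M$. For $|u|\le1/4$ we have $\log\mathbb Ee^{u(\chi_1^2-1)}\le2u^2$. The log moment generating function of the sum at $\theta$ is therefore at most $2\theta^2M^2/N$, provided that $|\theta|\le\tau N/(4M)$. Apply Markov's inequality with $\theta=\pm\varepsilon\tau N/(4M^2)$. ∎

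We also need a comparison of $N_E$ and $N_G$. Note that

$$\tau^2(1+\kappa)\le1+\tau^2\kappa\le1+\kappa\qquad(\kappa\ge0). \tag{13}$$

Use $1/c_G$ as a trial value for $N_E$ in (3), and $1/c_E$ as a trial value for $N_G$. With (13), this gives

$$c_G^2N_E\le N_G,\qquad\tau^2c_E^2N_G\le N_E. \tag{14}$$

In particular, $c_G/N_G\le1/N$ and $c_E/N_E\le1/(\tau N)$.

**Lemma 6.** *Assume (C1) and (C2), and let $0<\varepsilon\le M$. With probability at least $1-6p^2\exp(-\varepsilon^2\tau^2N/(8M^2))$,*

$$|\hat V_E-V_E|_\infty\le\varepsilon\tau,\qquad|\hat V_G-V_G|_\infty\le\varepsilon,\qquad|\hat V_Ga_j|_\infty\le\varepsilon\tau\quad(j\notin D). \tag{15}$$

*Proof.* The coordinates of $z_i/\sqrt{1+\kappa_i}$ have variance at most $M$. For $j\notin D$ we have $V_Ga_j=0$, so $a_j^tz_i$ has variance at most $M$ without any rescaling. The entries of $\hat V_E-V_E$, of $\tau(\hat V_G-V_G)$ and of $\hat V_Ga_j$ are thus centred sums as in Lemma 5, with respective weights

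$$\frac{1-c_E\kappa_i}{(1+\kappa_i)N_E},\qquad\frac{\tau(\kappa_i-c_G)}{(1+\tau^2\kappa_i)N_G},\qquad\frac{\kappa_i-c_G}{\sqrt{1+\kappa_i}\,(1+\tau^2\kappa_i)N_G}.$$

By (3) and (13), their sums of squares are at most $1/N_E$, $1/N_G$ and $1/N_G$.

The first weights are bounded in absolute value by $\max(1,c_E)/N_E$. For the other two, use $|\kappa_i-c_G|\le\max(\kappa_i,c_G)$ together with

$$\frac{\tau\kappa}{1+\tau^2\kappa}\le\frac1\tau,\qquad\frac{\sqrt\kappa}{1+\tau^2\kappa}\le\frac1\tau .$$

This bounds them by $\max(1/\tau,c_G)/N_G$. By (14), all three sets of weights satisfy (12). A union bound over at most $3p^2$ entries completes the proof. ∎

### B.3 Proof of Theorem 3

Take $\varepsilon=1/(200M^{12}s^5)$, so that $C=8M^2/\varepsilon^2$ and $\eta=5M^3s^2\varepsilon\tau$. We show that the algorithm succeeds on the event (15).

*Trait stage.* Put $\gamma=2sM\varepsilon\tau\le\tau/100$. On every index set of size at most $d+2\le2s$, the principal submatrices satisfy

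$$(1-\gamma)V_E\preceq\hat V_E\preceq(1+\gamma)V_E.$$

Schur complements are monotone and homogeneous, so these inequalities carry over to the $2\times2$ conditional covariances given $S$. Scale the true one to have unit diagonal. The diagonal errors are then at most $\gamma$, and the off-diagonal error is at most $2\gamma$. Hence, for $|S|\le d$,

$$|\hat\rho_{jk|S}-\rho_{jk|S}|\le\frac{3\gamma}{1-\gamma}<\frac\tau2 .$$

By Lemma 1, the trait stage is correct.

*Residual vectors.* Let $a=a_{j|S}$ with $|S|\le d$. The difference $\hat a-a$ is supported on $S$ and satisfies

$$\hat V_E[S,S]\,(\hat a-a)_S=-\big((\hat V_E-V_E)a\big)_S .$$

We have $\hat V_E[S,S]\succeq I/(2M)$, and by (7) the right side has norm at most $s\varepsilon\tau M$. Thus $\|\hat a-a\|\le2M^2s\varepsilon\tau$. Since $|\hat V_G|_\infty\le2M$ and $\hat a-a$ has at most $s$ nonzero entries,

$$|\hat V_G(\hat a-a)|_\infty\le4M^3s^2\varepsilon\tau=\tfrac45\eta. \tag{16}$$

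*Genetic stage.* Since $\varepsilon\tau\le\eta/5$, (15) and (16) imply $\hat D(\mathcal G_Y)\subseteq D$. The output $(\mathcal H,D')$ therefore has $|D'|\le|D|$. For $j\notin D'$, the definition of $\hat D$ and (16) give $|\hat V_Ga_j'|_\infty\le2\eta$. The remaining hypotheses of Lemma 4, with $W=\hat V_G$, follow from (15). Hence $F=\emptyset$. ∎

## C Proof of Theorem 4

### C.1 Two similar models for a pair of traits

We construct two models in $\Theta(2,1,4,\tau)$ with different classes $[\mathcal G]$. Let $q_0$ and $q_1$ be their joint densities for the $z_i$, and let $h=(\int\sqrt{q_0q_1})^2$. We show that

$$h\ge\exp(-16\tau^2N-L). \tag{17}$$

If $z_i$ has covariances $\Sigma_{0i}$ and $\Sigma_{1i}$ in the two models, Gaussian integration gives $1/h=\prod_iR_i$, where

$$R_i=\frac{\det\big((\Sigma_{0i}+\Sigma_{1i})/2\big)}{\sqrt{\det\Sigma_{0i}\det\Sigma_{1i}}}.$$

**Case 1: $4N_E\le N_G$.** Here the presence of an edge is hard to detect. By (14), $c_E\tau\le1/2$. In both models $D=\{1,2\}$. Model 0 has no edge between the traits, and $V_E=V_G=I$. Model 1 has the edge $1\to2$ with coefficient $\tau$, and

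$$V_E=\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix},\qquad V_G=\begin{pmatrix}1&-c_E\tau\\-c_E\tau&1\end{pmatrix}.$$

In model 1, $\Sigma_G=A^tV_GA\succeq\frac12(1-\tau)^2I\succeq I/4$. Both models are therefore in the class.

Put $\rho_i=\tau(1-c_E\kappa_i)/(1+\kappa_i)$, so that $|\rho_i|\le1/2$. Then

$$R_i=\frac{1-\rho_i^2/4}{\sqrt{1-\rho_i^2}}\le e^{\rho_i^2}.$$

As $\sum_i\rho_i^2=\tau^2N_E=\tau^2N$, inequality (17) follows.

**Case 2: $N_G<4N_E$.** Here the direction of an edge is hard to detect. We have $N_G\le4N$, and (14) gives $c_G\le2$. Put $\lambda=2\tau\le0.1$ and $x_0=1+c_G\in[1,3]$. Both models have $\Sigma_G=\mathrm{diag}(1,0)$. Model 0 is $G\to Y_1\to Y_2$, with

$$V_E=\begin{pmatrix}1&\lambda\\\lambda&1+\lambda^2\end{pmatrix},\qquad V_G=\begin{pmatrix}1&\lambda\\\lambda&\lambda^2\end{pmatrix}.$$

Model 1 is $G\to Y_1\leftarrow Y_2$, with

$$V_E=\begin{pmatrix}1&\lambda x_0\\\lambda x_0&1+\lambda^2x_0\end{pmatrix},\qquad V_G=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

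In both models $\|V_E-I\|\le0.33$, and the residual correlation is at least $\lambda/\sqrt{1.03}\ge\tau$. So both are in the class.

Fix $i$, and put

$$x=1+\kappa_i,\qquad u=\frac{\lambda^2x_0(x-x_0)}{x},\qquad v=\frac{\lambda^2(x-x_0)^2}{x}.$$

The determinants of $\Sigma_{0i}$, of $\Sigma_{1i}$ and of their average are $x$, $x(1+u)$ and $x(1+u/2+v/4)$, respectively. We have $|u|\le0.06$, $u^2\le0.09v$ and $\sqrt{1+u}\ge1+u/2-u^2/2$. Therefore

$$R_i\le1+\frac{u^2/2+v/4}{\sqrt{1+u}}\le1+\frac v2 .$$

Let $t_i=\tau^2(\kappa_i-c_G)^2/\big((1+\kappa_i)(1+\tau^2\kappa_i)\big)$. Then $v/2=2t_i(1+\tau^2\kappa_i)$, and so

$$R_i\le\max(1,\tau^2\kappa_i)\,(1+4t_i).$$

As $\sum_it_i=\tau^2N_G\le4\tau^2N$, inequality (17) follows again.

### C.2 From one pair to $p$ traits

Divide the traits into $\lfloor p/2\rfloor\ge p/3$ independent pairs. If one trait remains, make it isolated, with unit residual variance and no genetic effect. Assign model 0 or model 1 to each pair, independently and with equal probabilities. All resulting models belong to $\Theta(p,d,M,\tau)$, and different assignments have different classes $[\mathcal G]$.

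First suppose that the estimator uses only the $z_i$, possibly with independent randomization. For one pair, the smallest average error probability is $\frac12\int\min(q_0,q_1)$. This is at least $h/4$, by Le Cam's inequality $\int\min(q_0,q_1)\ge\frac12(\int\sqrt{q_0q_1})^2$ [25]. The posterior distribution factorizes over the pairs. The average probability of finding the whole assignment is therefore at most

$$(1-h/4)^{p/3}\le\exp(-ph/12). \tag{18}$$

The rest of $\mathbf Y$ does not help, because $B$ is unrestricted. To see this, let the columns of $O_0$ be an orthonormal basis of the column space of $\mathbf X$. Given the assignment, draw $B$ such that $O_0^t\mathbf XB\Gamma=\omega\Xi$, where $\Xi$ is an independent standard Gaussian matrix. The data are then equivalent to

$$\big(O^t\mathbf Y,\ \omega\Xi+O_0^t(\mathbf G+\mathbf E)\Gamma\big).$$

As $\omega\to\infty$, the total variation distance between this pair and $(O^t\mathbf Y,\omega\Xi)$ tends to zero. This follows by conditioning on $(\mathbf G,\mathbf E)$ and using dominated convergence.

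Hence (18) bounds the infimum of the success probability for every estimator, and (17) gives the first claim. The second follows because $-\log(1-\alpha)\le2\alpha$ for $\alpha\le1/2$. ∎
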